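# Handover Barriers in AI-Human Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Work can be moved from a human to an AI tool one piece at a time. We ask whether this can be done safely when each of the two can do the job alone. We use the model of Celis, Huang and Vishnoi, with independent subskill noise and a class of convex job error functions that includes all compositions of weighted averages and maxima. The answer can be no: both workers may succeed with probability tending to one, while every handover passes through a team whose success probability tends to zero.

We then bound the loss. One order of handover, computed from the subskill error distributions alone, keeps the expected error of every job in the class within $\Delta/4$ of that of the weaker worker, where $\Delta$ measures the mismatch between the workers' noise. The constant $1/4$ is optimal, even for handovers that know the job and may backtrack. For any finite list of subskill types, we determine the exact limiting worst-case loss over large jobs in which each subskill has small influence. For jobs that average tasks of bounded size, the worst-case loss on each task-skill graph is, up to constants, the noise mismatch times the graph's weighted cutwidth.

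## 1 Introduction

Evaluations of Generative AI (GenAI) often compare two arrangements: the human does the job, or the tool does. An organization moving between them may have to operate many others. It delegates one step, then another, and the job must keep being done throughout. Mixed teams need not do well. In the meta-analysis [17], they performed worse on average than the better of their members.

Celis, Huang and Vishnoi [4] give a framework for studying such teams. They split each skill into a decision-level and an action-level subskill, describe workers by noisy ability profiles, and aggregate errors over a task-skill graph. They prove that job success undergoes a phase transition in ability, and that *merging* two complementary workers can raise it sharply.

The merged workers of this framework form a hypercube, with the human at one corner and the AI at the opposite one. The results of [4] concern individual points of this cube, whereas adoption follows a path through it. This leads to our question: *If both workers can do a job, can it be handed from one to the other, a subskill at a time, without failing on the way?*

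The framework charges nothing for coordination, so one might expect the answer to be yes. It is yes if, on each subskill, one worker's error is stochastically smaller than the other's. One first hands over the subskills where the AI is better, and then the rest. Performance rises, and then falls to the AI's own level. This argument breaks down when one worker is better on average and the other is more consistent. Unequal noise is a natural case: the calibration in [4] gives the GenAI tool more than twice the human's variance.

**Our contributions.** We define the *handover barrier* as the unavoidable rise in expected job error above that of the weaker worker. Throughout, we assume independent noise and *regular* jobs, a convex class containing all compositions of weighted averages and maxima (Section 2).

- *One order for every job:* sorting subskills by an explicit index limits the rise to $\Delta/4$. Under uniform noise, $\Delta$ is at most the largest difference between the workers' noise half-widths. There is no rise if their expected job errors differ by at least $\Delta$ (Theorem 3.2).
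- *Unavoidable failure:* this bound is tight, already for uniform noise and averages of weakest-link tasks. In these examples, both workers succeed with high probability, and every handover has a stage that fails with high probability (Theorem 3.3).
- *Arbitrary profiles:* for finitely many subskill types, a one-dimensional formula gives the exact limiting worst-case barrier over large jobs with small influences (Theorem 3.4).
- *Job structure:* for jobs that average tasks of bounded size, cutwidth determines the worst-case barrier of every task-skill graph up to constants (Theorem 3.5).

**Related work.** The idea that complementary practices can make partial adoption unattractive is classical [12]. The productivity J-curve of [3] arises from unmeasured complementary investment. In recent models of AI, Gans and Goldfarb [6] obtain lumpy automation from the reallocation of a worker's time. Demirer et al. [5] obtain it from verification savings along chains of adjacent steps, and relate the gains to the fragmentation of the workflow. These models identify the best arrangement. We study paths between arrangements, and our barrier comes only from the shapes of the error distributions. We know of no earlier bounds on it.

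Montanari and Saberi [13] show that a tilted cutwidth governs the spread of a technology in network coordination games, where pairwise interactions are given. Here the interactions must be derived from the noise, and they vary across subskills.

Our proofs use several known tools: the increasing convex order [15], the concavity of expected shortfall under mixing [14, 16], the peakedness argument of Anderson and Kanter [1, 9], the mountain climbing theorem [8, 18], and an uncrossing argument of Bienstock and Seymour [2]. Mixtures of distributions and mixtures of quantile functions, which both appear below, are compared for risk aggregation in [10].

## 2 Model

**The job model.** Following [4], a job has $n$ skills and nonempty tasks $T_1,\dots,T_m\subseteq[n]$. Its subskills form the set $V=[n]\times\{1,2\}$, of size $N=2n$. Functions $h$, $g$ and $f$ aggregate errors from subskills to skills, from skills to tasks, and from tasks to the job. Their composition is the job error $\mathsf{Err}(\zeta)$, where $\zeta\in[0,1]^V$ lists the subskill errors.

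We call $\mathsf{Err}:\mathbb R^V\to\mathbb R$ *regular* if it is convex and nondecreasing, $\mathsf{Err}(0)=0$, and $\mathsf{Err}(\zeta+x\mathbf 1)=\mathsf{Err}(\zeta)+x$ for all real $x$. A regular function maps $[0,1]^V$ into $[0,1]$. Every composition of weighted averages and maxima is regular.

**The worker model.** An ability profile assigns an error distribution on $[0,1]$ to each subskill difficulty. Let $X_e$ and $Y_e$ be the errors of workers $W_1$ (the human) and $W_2$ (the AI) on subskill $e$. Unless stated otherwise, their distributions are arbitrary.

We say the noise is *uniform* if each error has the form $\mu+rU$, with $U\sim\mathrm{Unif}[-1,1]$ and half-width $r\ge0$. The uniform noise model of [4] takes $r=\sigma\min\{\mu,1-\mu\}$, where $\sigma\in[0,1]$ is the noise level.

**Measuring the cost of a handover.** For $S\subseteq V$, the merged worker has errors $\zeta^S_e=Y_e$ for $e\in S$ and $\zeta^S_e=X_e$ otherwise. Put
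$$\mathcal E(S)=\mathbb E\,\mathsf{Err}(\zeta^S),\qquad P(S,\tau)=\Pr[\mathsf{Err}(\zeta^S)\le\tau].$$
We write $E_1,P_1(\tau)$ for the values at $S=\emptyset$, and $E_2,P_2(\tau)$ for those at $S=V$.

A *handover* is a sequence $\emptyset=S_0,S_1,\dots,S_K=V$ in which consecutive sets differ in one subskill. Subskills may be handed back. Its *depth* is
$$\max_j\mathcal E(S_j)-\max\{E_1,E_2\}.$$
The *handover barrier* $B$ is the least depth of any handover.

## 3 Theoretical results

We first give a handover that works for all regular jobs, and show that its guarantee is optimal. We then refine the answer for given workers and for a given task-skill graph. The proofs are in Appendix B.

### 3.1 Notation and assumptions

As in the main theorems of [4], we make the following assumption throughout.

**Assumption 3.1 (Noise independence).** For each $S$, the coordinates of $\zeta^S$ are independent.

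**Tail means.** For a random variable or distribution $Z$ with quantile function $Q_Z$, let
$$R_Z(u)=\frac1u\int_{1-u}^1Q_Z(x)\,dx,\qquad 0<u\le1.$$
This is the mean of the worst $u$-fraction of outcomes, also called expected shortfall. Define
$$a_e=\sup_u\big(R_{Y_e}(u)-R_{X_e}(u)\big),\qquad b_e=\sup_u\big(R_{X_e}(u)-R_{Y_e}(u)\big).$$
Subskill $e$ is *contested* if $a_e,b_e>0$, so that each worker wins on some tail mean.

**The index and the noise mismatch.** The *index* of $e$ is
$$t_e=\begin{cases}0&\text{if }a_e\le0,\\ a_e/(a_e+b_e)&\text{if $e$ is contested},\\ 1&\text{otherwise.}\end{cases}$$
The *noise mismatch* $\Delta$ is the largest value of $a_e+b_e$ over contested subskills, or $0$ if there are none.

Under uniform noise, $R_{\mu+rU}(u)=\mu+r(1-u)$. Hence $a_e+b_e$ is the absolute difference of the two half-widths. A subskill is then contested exactly when one worker has the smaller mean error and the other has the smaller maximum error.

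### 3.2 One order for every job

The *index handover* transfers subskills in nondecreasing order of $t_e$, breaking ties arbitrarily. It uses neither the task-skill graph nor the aggregation functions.

**Theorem 3.2 (Universal handover).** *Fix any regular job, and let $S$ be any set on the index handover.*

*(a) Let $t$ be the largest index in $S$, with $t=0$ if $S=\emptyset$. Then*
$$\mathcal E(S)\le(1-t)E_1+tE_2+t(1-t)\Delta.$$
*Hence, with $D=|E_1-E_2|$, the depth is zero if $D\ge\Delta$, and otherwise is at most*
$$\frac{(\Delta-D)^2}{4\Delta}\le\frac\Delta4.$$

*(b) Suppose $P_1(\tau),P_2(\tau)\ge1-\varepsilon$, where $\tau\in[0,1]$. Then $P(S,\tau+\Delta/4+\delta)\ge1-\varepsilon/\delta$ for every $\delta>0$. Under uniform noise,*
$$P(S,\tau+\Delta/4)\ge1-4\varepsilon.$$

None of these bounds depends on the size of the job. The proof compares the team with a fictitious worker whose error quantiles are a weighted average of the two workers' quantiles. Convexity controls this worker's performance. The index is the weight at which the fictitious worker becomes easier to imitate with the AI than with the human.

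### 3.3 Unavoidable failure during a handover

Suppose neither worker makes decision-level errors, and their action-level errors are distributed as
$$\mu_1+r_1U\quad\text{and}\quad\mu_2+r_2U,\qquad\text{where }\ \mu_2=\mu_1-d,\quad r_2=r_1+\Delta,\quad 0<d<\Delta.\tag{1}$$
Thus the AI is better on average but less consistent. This is the linear profile of [4], with maximum ability $1$ and subskill difficulties $(0,1)$ for each skill. Each action-level subskill has $a_e=\Delta-d$ and $b_e=d$.

**Theorem 3.3 (Tightness and failure).** *Take workers as in (1). Fix $D\in[0,d)$ and put $\beta=(d-D)(\Delta-d)/\Delta$. Let $n\ge k\ge4$, with $\frac{k-1}{k+1}\ge\frac d\Delta$. There is a job with $h=g=\max$, with $f$ a weighted average, and with tasks of $1$ or $k$ skills, for which $E_1-E_2=D$ and the following hold.*

*(a) If $S$ contains a fraction $p>0$ of the action-level subskills, then*
$$\mathcal E(S)\ge E_1+(1-p)\beta-pD-\frac1{pk}.$$

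*(b) $\beta-3/\sqrt k\le B\le\beta$.*

*(c) Let $\eta>0$ and $\theta=e^{-2\eta^2n/k^2}$. Then $P_1(E_1+\eta)$ and $P_2(E_1+\eta)$ are at least $1-\theta$, while every handover contains a set $S$ with*
$$P\big(S,\ E_1+\beta-3/\sqrt k-\eta\big)\le\theta.$$

Choosing $d=(\Delta+D)/2$ gives $\beta=(\Delta-D)^2/(4\Delta)$. So the depth bound in Theorem 3.2(a) is optimal for every $0\le D<\Delta\le1/2$.

Now fix a large $k$ and a small $\eta$, and let $n\to\infty$. At the threshold $E_1+\eta$, both workers succeed with probability tending to one, and every handover has a stage whose success probability tends to zero. This happens even for $D>0$, when the AI is the better worker. Moving in batches is no remedy: for $D=0$ and large $k$, part (a) gives a loss for every team with $p$ bounded away from $0$ and $1$.

The cause is a difference in timing. The small tasks benefit from the AI's better mean in proportion to its share of the work. The large tasks suffer nearly all of its worse tail as soon as it holds a small share.

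### 3.4 The worst case for arbitrary ability profiles

For other noise models, including the truncated normal noise of [4], a handover that knows the job may be able to do better. We determine its limiting worst-case depth.

The *type* of a subskill $e$ is the pair $(F,G)$ of distributions of $X_e$ and $Y_e$. With $F_p=(1-p)F+pG$ denoting the mixture, define
$$\varphi(p,t)=\sup_u\big\{R_{F_p}(u)-(1-t)R_F(u)-tR_G(u)\big\},\qquad \kappa(F,G)=\sup_{p\in[0,1]}\ \min_{t\in[0,1]}\varphi(p,t).$$

**Theorem 3.4 (Exact limiting barrier).** *Fix $q$ types, and let $\kappa^\star$ be the largest of their values of $\kappa$. Consider regular jobs with $N\ge4$ subskills, each of one of these types.*

*(a) If $\mathsf{Err}$ is $L$-Lipschitz in the $\ell_1$-norm, then $B\le\kappa^\star+2L\sqrt{qN\ln N}$.*

*(b) For each $\eta>0$ there is a constant $C$ such that, for every even $N\ge4$, some such job has $L\le C/N$ and $B\ge\kappa^\star-\eta-C/\sqrt N$.*

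*(c) An uncontested type has $\kappa=0$. A contested type with parameters $a,b$ has $0<\kappa\le ab/(a+b)$, with equality on the right under uniform noise.*

Thus $\kappa^\star$ is the supremum of the limiting barrier over sequences of regular jobs with $L\sqrt{N\ln N}\to0$. This is the regime of sharp phase transitions in [4], up to the logarithm. Combining different types is no worse than using the worst type alone. The jobs in (b) are averages of empirical tail means, and need not have the form used in Theorem 3.3.

### 3.5 The role of the task-skill graph

Now let $f$ be a weighted average with weights $v_i$ summing to $1$. Write $V_i=T_i\times\{1,2\}$, and suppose
$$\mathsf{Err}=\sum_iv_ig_i,\qquad\text{with $g_i$ regular and depending only on the coordinates in $V_i$}.\tag{2}$$
Let $\mathrm{cut}(S)$ be the total weight of the tasks with subskills both inside and outside $S$. The *weighted cutwidth* $\mathrm{cw}$ is the minimum, over orderings of $V$, of the largest cut of a prefix.

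**Theorem 3.5 (Cutwidth determines the worst-case barrier).** *Fix any task-skill graph and task weights.*

*(a) For all workers and all jobs of the form (2), $B\le2\Delta\cdot\mathrm{cw}$.*

*(b) Suppose $|V_i|\le k$ for all $i$, and $h=g=\max$. For each $r\in(0,1/2]$ there are workers with uniform noise, and subskill difficulties, such that $\Delta\le r$, $E_1=E_2$, and*
$$B\ge\frac{r\cdot\mathrm{cw}}{2^kk(k+1)}.$$

Call $\sum_{i:e\in V_i}v_i$ the *load* of subskill $e$. When loads are small, the theorem gives a dichotomy for success probabilities.

**Corollary 3.6 (Safe and unsafe graphs).** *Consider a sequence of weighted task-skill graphs with tasks of bounded size and maximum load tending to zero.*

*(a) Suppose $\mathrm{cw}\to0$. For any workers, jobs of the form (2), and thresholds with $P_1(\tau),P_2(\tau)\ge1/2$, there are handovers along which $\min_SP(S,\tau+\eta)\to1$ for each fixed $\eta>0$.*

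*(b) Suppose $\liminf\mathrm{cw}>0$ and $h=g=\max$. There are workers, difficulties, and constants $\tau,\eta>0$ such that $P_1(\tau),P_2(\tau)\to1$, while $\min_SP(S,\tau+\eta)\to0$ along every choice of handovers.*

For example, with equal weights and bounded degrees, grids fall under (a) and expanders under (b).

**Illustrative example: decisions and actions.** Let each skill be its own task, with $h=\max$ and $f$ the average. Suppose the human's error is always $0.4$, and the AI's is uniform on $[0,0.6]$. Then $E_1=E_2=0.4$, but a skill shared between them has expected error $0.4+1/30$.

At $\tau=0.41$ and for large $n$, both workers succeed with high probability. Both mergers of [4], in which one worker decides and the other acts, fail with high probability. Handing over one whole skill after another has depth only $1/(30n)$.

The same numbers show that computing $B$ is NP-hard. Set the decision-level errors to zero, and let the tasks be the $m$ edges of a graph on the skills, with $g=\max$. Each split edge then adds $1/(30m)$ to the expected error. By Lemma B.1, $30mB$ is the graph's cutwidth, which is NP-hard to compute [7].

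### 3.6 Application: weighted-average jobs

The main experiments of [4] use a linear job error. Then $\mathcal E$ is additive, and handing over the improving subskills first shows that $B=0$. A loss remains on the scale of the fluctuations. Let $\mathrm{sd}(S)$ be the standard deviation of $\mathsf{Err}(\zeta^S)$, with endpoint values $\mathrm{sd}_1,\mathrm{sd}_2>0$.

**Proposition 3.7 (Safety margin for linear jobs).** *Let $\mathsf{Err}$ be linear, and suppose $E_\ell+z\,\mathrm{sd}_\ell\le\tau$ for $\ell=1,2$, where $z>0$. Along some handover,*
$$\mathcal E(S)+\omega z\,\mathrm{sd}(S)\le\tau,\qquad\text{where }\ \omega=\frac{2\sqrt{\mathrm{sd}_1\mathrm{sd}_2}}{\mathrm{sd}_1+\mathrm{sd}_2}.$$
*No larger factor depending only on $\mathrm{sd}_2/\mathrm{sd}_1$ works for all such jobs.*

For Computer Programmers, [4] uses variance parameters $0.0065$ and $0.0145$. Ignoring truncation, these give $\omega\approx0.98$. So with linear aggregation, this noise ratio costs at most about $2\%$ of the safety margin.

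## 4 Conclusions, limitations, and future work

Two workers who can each do a job may have no safe gradual handover, even when coordination is free. For regular jobs with independent noise, the rise in expected error can always be held to a quarter of the noise mismatch, and this is optimal. When the job averages its tasks, small cutwidth reduces it further. Planning a handover therefore calls for evaluations that report the tails of subskill errors as well as their means.

Our results are theoretical, and we have not measured barriers in real jobs. We hold abilities fixed during the handover and give each subskill to one worker. Dependent noise and non-convex aggregation are not covered. The dependence on $k$ in Theorem 3.5(b) and on $q$ in Theorem 3.4(a) may be improvable. It would also be useful to know how many subskills must be temporarily staffed by both workers to remove the barrier.

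## A Properties of tail means

We use two standard facts about bounded random variables.

**Fact A.1 (Increasing convex order [15, Section 4.A]).** *If $R_Z(u)\le R_{Z'}(u)$ for all $u$, then $\mathbb E\Psi(Z)\le\mathbb E\Psi(Z')$ for every convex nondecreasing $\Psi$.*

Replacing one coordinate at a time extends this to vectors with independent coordinates, when the hypothesis holds in each coordinate.

**Fact A.2 (Variational formula [14]).** *We have $R_Z(u)=\min_x\{x+\mathbb E(Z-x)_+/u\}$. For $u<1$, the minimizers are exactly the $(1-u)$-quantiles of $Z$.*

In particular, $R_{F_p}(u)$ is concave in $p$, since it is a minimum of affine functions of $p$.

**Lemma A.3 (Comparison with a blended worker).** *Let $t\in[0,1]$ and $\gamma\in\mathbb R$. Let $Z$ be a bounded vector with independent coordinates, such that $R_{Z_e}\le(1-t)R_{X_e}+tR_{Y_e}+\gamma$ for all $e$. Then every convex nondecreasing $\Psi$ satisfies*
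$$\mathbb E\Psi(Z-\gamma\mathbf 1)\le(1-t)\,\mathbb E\Psi(X)+t\,\mathbb E\Psi(Y).$$

*Proof.* Realize $X_e$ and $Y_e$ by applying their quantile functions to the same uniform variable, independently over $e$. Put $M=(1-t)X+tY$. The quantile function of $M_e$ is $(1-t)Q_{X_e}+tQ_{Y_e}$, so $R_{Z_e-\gamma}\le R_{M_e}$. Fact A.1 gives $\mathbb E\Psi(Z-\gamma\mathbf 1)\le\mathbb E\Psi(M)$. Convexity gives $\Psi(M)\le(1-t)\Psi(X)+t\Psi(Y)$. ∎

## B Proofs of results in Section 3

We use McDiarmid's inequality [11] in the following form. Suppose a function of independent variables changes by at most $\ell_e$ when variable $e$ changes. Then it exceeds its mean by $x$ or more with probability at most $\exp(-2x^2/\sum_e\ell_e^2)$. The same bound holds for deviations below the mean.

### B.1 Proof of Theorem 3.2: Universal handover

Put $\gamma=t(1-t)\Delta$. We claim that
$$R_{\zeta^S_e}\le(1-t)R_{X_e}+tR_{Y_e}+\gamma\qquad\text{for all }e.\tag{3}$$

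If $e\in S$, then $t_e\le t$, and it suffices to show $(1-t)a_e\le\gamma$. This is clear if $a_e\le0$. If $e$ is contested, then $a_e=t_e(a_e+b_e)\le t\Delta$. In the remaining case, $t=t_e=1$.

If $e\notin S$, then $t_e\ge t$, and it suffices to show $tb_e\le\gamma$. This is clear if $b_e\le0$. If $e$ is contested, then $b_e=(1-t_e)(a_e+b_e)\le(1-t)\Delta$. In the remaining case, $t=t_e=0$. This proves (3).

**Part (a).** Apply Lemma A.3 with $\Psi=\mathsf{Err}$. The depth is then at most $\max_{x\in[0,1]}\{x(1-x)\Delta-xD\}$, which has the stated value.

**Part (b), general noise.** Apply Lemma A.3 with $\Psi=(\mathsf{Err}-\tau)_+$. Job errors are at most $1$, so $\mathbb E\Psi(X),\mathbb E\Psi(Y)\le\varepsilon$. Hence $\mathbb E(\mathsf{Err}(\zeta^S)-\gamma-\tau)_+\le\varepsilon$. Markov's inequality and $\gamma\le\Delta/4$ give the claim.

**Part (b), uniform noise.** Let $U$ be uniform on $[-1,1]^V$, and let $\circ$ denote the coordinatewise product. Write the blended worker as $M=\mu'+\rho'\circ U$. In distribution, write $\zeta^S-\gamma\mathbf 1=\mu+\rho\circ U$. Here $\rho,\rho'\ge0$.

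Taking $u=1$ and $u\to0$ in (3) gives $\mu\le\mu'$ and $\mu+\rho\le\mu'+\rho'$. Let $\rho''$ be the coordinatewise minimum of $\rho$ and $\rho'$. Then, pointwise,
$$\mu+\rho\circ U\le\mu'+\rho''\circ U.\tag{4}$$
Indeed, if $\rho_e\le\rho'_e$ this is just $\mu_e\le\mu'_e$. Otherwise $(\rho_e-\rho'_e)U_e\le\rho_e-\rho'_e\le\mu'_e-\mu_e$.

Consider the centrally symmetric convex set
$$\mathcal K=\{y:\mathsf{Err}(\mu'+y)\le\tau\text{ and }\mathsf{Err}(\mu'-y)\le\tau\}.$$
Convexity and a union bound give $\Pr[\mathsf{Err}(M)>\tau]\le2\varepsilon$. Since $U$ is symmetric, $\Pr[\rho'\circ U\in\mathcal K]\ge1-4\varepsilon$.

Reducing one half-width cannot reduce this probability. To see this, fix that coordinate at the value $y$. The probability of $\mathcal K$ over the other coordinates is even in $y$ by symmetry. It is log-concave in $y$ by Prékopa's theorem that marginals of log-concave functions are log-concave. So it is nonincreasing in $|y|$.

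Reducing the half-widths one at a time gives $\Pr[\rho''\circ U\in\mathcal K]\ge1-4\varepsilon$. By (4) and monotonicity, $P(S,\tau+\gamma)\ge1-4\varepsilon$. ∎

### B.2 Proof of Theorem 3.3: Tightness and failure

The maximum of $j$ independent $\mathrm{Unif}[-1,1]$ variables has mean $\frac{j-1}{j+1}$. Put
$$\chi=\frac{k-1}{k+1},\qquad\lambda=\frac{d-D}{\chi\Delta}\in(0,1].$$
The tasks are the single skills, sharing weight $1-\lambda$ equally, and the $k$-subsets of skills, sharing weight $\lambda$ equally. Then $E_\ell=\mu_\ell+\lambda\chi r_\ell$, so $E_1-E_2=d-\lambda\chi\Delta=D$.

**Part (a).** Let $s=pn$. For a uniformly random $k$-subset of skills, let $J$ count its action-level subskills in $S$. Given the subset, its expected error is at least $\mu_2+r_2-\frac1{J+1}$. For $J\ge1$, this follows by keeping only the AI's subskills and using $r_2\le1/2$. For $J=0$, the bound is nonpositive. By Vandermonde's identity,
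$$\mathbb E\frac1{J+1}=\frac{\sum_{j\ge0}\binom{s+1}{j+1}\binom{n-s}{k-j}}{(s+1)\binom nk}\le\frac{n+1}{(s+1)(k+1)}\le\frac1{pk}.$$
The single-skill tasks have average expected error $\mu_1-pd$. Since $E_1\le\mu_1+\lambda r_1$, we obtain
$$\mathcal E(S)-E_1\ge\lambda(\Delta-d)-(1-\lambda)pd-\frac1{pk}.$$
The right side increases with $\lambda$, and $\lambda\ge(d-D)/\Delta$. Substituting this value, and using $d(\Delta-d+D)/\Delta=\beta+D$, proves (a).

**Part (b).** Every handover visits a set with $\lceil n/\sqrt k\rceil$ action-level subskills. There $1/\sqrt k\le p\le2/\sqrt k$. Since $\beta+D\le d\le1$, part (a) gives $\mathcal E(S)\ge E_1+\beta-3/\sqrt k$.

For the upper bound, the only indices are $0$ and $t=(\Delta-d)/\Delta$. Theorem 3.2(a) bounds the depth by $t(1-t)\Delta-tD=\beta$.

**Part (c).** Each of the $n$ action-level errors affects $\mathsf{Err}$ by at most $(1-\lambda)/n+\lambda k/n\le k/n$. Apply McDiarmid's inequality at $\emptyset$, at $V$, and at the set found in (b). ∎

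### B.3 Proof of Theorem 3.4: Exact limiting barrier

The function $\varphi$ is convex and $1$-Lipschitz in $t$. Also $\varphi(0,t)=tb$ and $\varphi(1,t)=(1-t)a$. Hence $\varphi(0,0)=\varphi(1,1)=0$. Since $a+b\ge0$, one of $a,b$ is nonnegative, and so $\kappa\ge0$.

**Part (a).** We find a path for each type, synchronize the paths, and round the result to a handover. Let $\eta=1/J$ for a positive integer $J$.

*Step 1: a path for each type.* Fix a type. For $j\in[J]$, put $I_j=[(j-1)\eta,j\eta]$ and $p_j=(1-\eta)j\eta$. For each $p\in I_j$, we can write $p_j=(1-\eta)p+\eta y$ with $y\in[0,1]$. Concavity and $0\le R\le1$ give $R_{F_{p_j}}\ge R_{F_p}-\eta$.

Choose $t_j$ with $\varphi(p_j,t_j)\le\kappa^\star$. Then $\varphi\le\kappa^\star+\eta$ on the horizontal segment $I_j\times\{t_j\}$. Join consecutive segments, and the corners $(0,0)$ and $(1,1)$, by vertical segments. Convexity in $t$ gives the same bound on those.

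Finally, perturb the heights of the intermediate vertices within $(0,1)$, by at most $\eta$, so that no segment is horizontal. This gives a polygonal path from $(0,0)$ to $(1,1)$ on which $\varphi\le\kappa^\star+2\eta$.

*Step 2: synchronization.* The mountain climbing theorem [8, 18] states the following. Let $H_1,\dots,H_q:[0,1]\to[0,1]$ be continuous and piecewise linear, fix $0$ and $1$, and be constant on no interval. Then there are continuous maps $\pi_c:[0,1]\to[0,1]$, fixing $0$ and $1$, with $H_1\circ\pi_1=\dots=H_q\circ\pi_q$.

Apply this to the height coordinates of the $q$ paths. We get a continuous curve of vectors $\mathbf p\in[0,1]^q$ from $\mathbf 0$ to $\mathbf 1$. At each point of the curve there is a *common* $t$ with $\varphi_c(\mathbf p_c,t)\le\kappa^\star+2\eta$ for every type $c$.

Draw independent $x_e\sim\mathrm{Unif}(0,1)$, and let $S(\mathbf p)=\{e:x_e\le\mathbf p_{c(e)}\}$, where $c(e)$ is the type of $e$. Put $\bar{\mathcal E}(\mathbf p)=\mathbb E_x\mathcal E(S(\mathbf p))$. After averaging over $x$, the subskill errors are independent and have the corresponding mixture distributions. Lemma A.3 therefore gives, along the curve,
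$$\bar{\mathcal E}(\mathbf p)\le\max\{E_1,E_2\}+\kappa^\star+2\eta.$$

*Step 3: rounding.* Reassigning one subskill changes $\mathcal E$ by at most $L$. Hence $\bar{\mathcal E}$ is $LN$-Lipschitz in the $\ell_\infty$-norm. Also, by McDiarmid's inequality, for each fixed $\mathbf p$ the bound
$$\mathcal E(S(\mathbf p))\le\bar{\mathcal E}(\mathbf p)+L\sqrt{2qN\ln N}\tag{5}$$
fails with probability at most $N^{-4q}$.

Take the grid of spacing $N^{-3}$ in $[0,1]^q$. The probability that (5) fails at some grid point is at most $(N^3+1)^qN^{-4q}\le1/2$. The probability that two of the $x_e$ lie in the same grid interval is at most $1/(2N)$. Fix an outcome $x$ for which neither event occurs.

Sample the curve finely, round down to the grid, and change coordinates one at a time. This gives a nearest-neighbor grid path from $\mathbf 0$ to $\mathbf 1$ within $\ell_\infty$-distance $2N^{-3}$ of the curve. Each step changes $S(\mathbf p)$ in at most one subskill. Deleting consecutive repetitions leaves a handover of depth at most
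$$\kappa^\star+2\eta+2LN^{-2}+L\sqrt{2qN\ln N}\le\kappa^\star+2\eta+2L\sqrt{qN\ln N}.$$
Letting $\eta\to0$ proves (a).

**Part (b).** Let $(F,G)$ attain $\kappa^\star$. For a finitely supported probability measure $\nu$ on $(0,1]$, put $R^\nu(H)=\int R_H\,d\nu$. The expression
$$R^\nu(F_p)-(1-t)R^\nu(F)-tR^\nu(G)$$
is affine in $\nu$ and in $t$, and $t$ ranges over a compact interval. By the minimax theorem, $\min_t$ and $\sup_\nu$ commute. So there are $p$ and $\nu$ with
$$R^\nu(F_p)-\max\{R^\nu(F),R^\nu(G)\}\ge\kappa^\star-\eta.$$
Let $u_0>0$ be the least point in the support of $\nu$.

Give one subskill of each skill the type $(F,G)$. Let $\mathsf{Err}$ be $R^\nu$ of the empirical distribution of these $n$ errors. The empirical tail mean at $u$ equals
$$\max\Big\{\sum_jw_j\zeta_j:\ 0\le w_j\le\tfrac1{un},\ \sum_jw_j=1\Big\}.$$
Hence $\mathsf{Err}$ is regular, with $L\le1/(u_0n)$.

Every handover visits a set $S$ containing $\lfloor pn\rfloor$ of these subskills. At each point, the empirical distribution function then has variance at most $1/(4n)$, and its mean is within $1/n$ of $F_p$. The $L^1$-distance between quantile functions equals that between distribution functions, so
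$$|R^\nu(H)-R^\nu(H')|\le\frac1{u_0}\int_0^1|H(x)-H'(x)|\,dx.$$
It follows that $|\mathcal E(S)-R^\nu(F_p)|\le2/(u_0\sqrt n)$. The same estimate compares $E_1$ with $R^\nu(F)$, and $E_2$ with $R^\nu(G)$. This proves (b).

**Part (c).** Apply (b) to a single type and compare with Theorem 3.2(a). This gives $\kappa\le0$ for an uncontested type, and $\kappa\le ab/(a+b)$ for a contested one.

A contested uniform type has the form (1) after possibly exchanging the workers, which preserves $\kappa$. Apply (a) to the jobs of Theorem 3.3 with $D=0$. They have $L\le k/n$, and their decision-level type has $\kappa=0$. Letting $n\to\infty$ and then $k\to\infty$ gives $\kappa\ge d(\Delta-d)/\Delta=ab/(a+b)$.

Finally, let $(F,G)$ be any contested type. Since $F\ne G$, there is $u_1\in(0,1)$ at which their $(1-u_1)$-quantiles are unique and different. Fact A.2 gives
$$R_{F_{1/2}}(u_1)>\tfrac12\big(R_F(u_1)+R_G(u_1)\big),$$
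and the weak inequality holds at every $u$. Since $R_G-R_F$ takes both signs, there is a finitely supported $\nu$ with $\nu(\{u_1\})>0$ and $R^\nu(F)=R^\nu(G)$. Then $\varphi(1/2,t)\ge R^\nu(F_{1/2})-R^\nu(F)>0$ for all $t$. Hence $\kappa>0$. ∎

### B.4 Proof of Theorem 3.5: Cutwidth determines the worst-case barrier

Write $\bar g_i(S)=\mathbb E\,g_i(\zeta^S)$.

**Part (a).** Let $A=\{e:a_e\le0\}$, and let $C$ be the set of contested subskills. We hand over $A$, then $C$, and then the remaining subskills, which have $b_e\le0$. By Fact A.1, $\mathcal E$ is nonincreasing in the first phase and nondecreasing in the last. So it stays at most $\max\{E_1,E_2\}$ in both phases, including at $A$ and at $A\cup C$.

It remains to order $C$. For each task meeting $C$, choose an *anchor* in $V_i\cap C$. Put
$$w_e=\sum_{i\text{ anchored at }e}v_i\big(\bar g_i(A\cup C)-\bar g_i(A)\big).$$
Say that $I\subseteq C$ *splits* task $i$ if $V_i$ meets both $I$ and $C\setminus I$. We claim
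$$\mathcal E(A\cup I)\le\mathcal E(A)+\sum_{e\in I}w_e+\Delta\sum_{i\text{ split by }I}v_i.\tag{6}$$
The first two terms on the right count task $i$ as $\bar g_i(A\cup C)$ if it has an anchor in $I$, and as $\bar g_i(A)$ otherwise. This is exact for a task that is not split. For a split task, recall that $a_e,b_e\le\Delta$ on $C$. Fact A.1 and regularity then show that $\bar g_i(A\cup I)$ exceeds each of these two values by at most $\Delta$. This proves (6).

List $C$ as $e_1,\dots,e_M$, following an ordering of $V$ that attains $\mathrm{cw}$. Let $z_j=w_{e_1}+\dots+w_{e_j}$ for $0\le j\le M$, and let $j^*$ maximize $z_j$. As in the classical cycle lemma, use the rotated order
$$e_{j^*+1},\dots,e_M,e_1,\dots,e_{j^*}.$$
Each prefix $I$ has $w$-sum either $z_j-z_{j^*}\le0$ or $z_M-z_{j^*}+z_j\le z_M$. Since $z_M=\mathcal E(A\cup C)-\mathcal E(A)$, the first two terms on the right of (6) total at most $\max\{E_1,E_2\}$.

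Moreover, $I$ or $C\setminus I$ is an interval of the original list. So each split task is cut by one of two prefixes of the optimal ordering of $V$. The last term of (6) is therefore at most $2\Delta\cdot\mathrm{cw}$.

**Part (b).** We choose the difficulties by a fixed-point argument, so that no group of subskills offers a gain to offset the cost of cutting tasks.

Let $W_1$ have constant error $1/2$. Let $W_2$ have mean ability $1-s$ at difficulty $s$, with uniform noise of level $\sigma=2r$. For difficulties $s_e\in[\frac1{2+2\sigma},\frac12]$, this means $Y_e=s_e(1+\sigma U_e)$, and so $\Delta\le r$. Put
$$\xi_e=Y_e-\tfrac12,\qquad M_i=\max_{e\in V_i}\xi_e,\qquad c_i=\mathbb E(-M_i)_+.$$
Note that $\xi_e\le rU_e$. For $e\in V_i$, define
$$\psi_{i,e}=\mathbb E\big[(M_i)_+\mathbf 1\{\xi_e=M_i\}\big]-\frac{c_i}{|V_i|},\qquad\text{and let}\qquad\psi_e=\sum_{i:e\in V_i}v_i\psi_{i,e}.$$
Ties among the $\xi_e$ have probability zero. So each $\psi_e$ is continuous in the difficulties, by dominated convergence. We check its sign at the two ends of the range of $s_e$.

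- If $s_e=\frac1{2+2\sigma}$, then $\xi_e\le0$. The first term of each $\psi_{i,e}$ vanishes, so $\psi_e\le0$.
- If $s_e=\frac12$, then $\xi_e=rU_e$, and $\xi_e=M_i$ whenever $U_e$ is the largest of the uniform variables in $V_i$. By symmetry, the first term of $\psi_{i,e}$ is at least $\frac r{|V_i|}\mathbb E(\max_{V_i}U)_+\ge\frac r{4|V_i|}$. Also $c_i\le\mathbb E(-\xi_e)_+=r/4$. So $\psi_e\ge0$.

The Poincaré–Miranda theorem states that a continuous map on a box has a zero if each component has opposite weak signs on the corresponding pair of opposite faces. Fix difficulties at which $\psi_e=0$ for all $e$.

For any $S$, consider
$$\epsilon_i(S)=\bar g_i(S)-\tfrac12-\sum_{e\in S\cap V_i}\psi_{i,e}.$$
This is zero if $S\cap V_i=\emptyset$. It is also zero if $V_i\subseteq S$, since the sum is then $\mathbb EM_i$. Otherwise the task contains a subskill with error exactly $1/2$, and so
$$\bar g_i(S)-\tfrac12=\mathbb E\Big(\max_{e\in S\cap V_i}\xi_e\Big)_+\ge\sum_{e\in S\cap V_i}\mathbb E\big[(M_i)_+\mathbf 1\{\xi_e=M_i\}\big].$$
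Hence $\epsilon_i(S)\ge c_i/k$ for every task cut by $S$. Furthermore,
$$c_i\ge r\,\mathbb E\big(-\max\nolimits_{V_i}U\big)_+=r\int_0^1\Big(\frac{1-y}2\Big)^{|V_i|}dy\ge\frac r{2^k(k+1)}.$$
Since every $\psi_e$ is zero, $\mathcal E(S)=\frac12+\sum_iv_i\epsilon_i(S)$. Therefore $E_1=E_2=\frac12$, and
$$\mathcal E(S)\ge\frac12+\frac{r\cdot\mathrm{cut}(S)}{2^kk(k+1)}.$$
The following lemma completes the proof. ∎

**Lemma B.1 (Backtracking does not reduce cutwidth; after [2]).** *For any hypergraph with nonnegative weights, every handover on its vertex set contains a set whose cut is at least the cutwidth.*

*Proof.* Let the handover have $K$ steps and largest cut $w$. Call a sequence $\emptyset=S_0,\dots,S_K=V$ *admissible* if $|S_j\setminus S_{j-1}|\le1$ and $\mathrm{cut}(S_j)\le w$ for all $j$. The handover itself is admissible. Choose an admissible sequence minimizing $\sum_j\mathrm{cut}(S_j)$ and, subject to that, $\sum_j|S_j|$.

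Fix $1<j<K$. Replacing $S_j$ by $S_{j-1}\cup S_j$ preserves the step condition, so minimality gives $\mathrm{cut}(S_{j-1}\cup S_j)\ge\mathrm{cut}(S_j)$. The cut function is submodular, so $\mathrm{cut}(S_{j-1}\cap S_j)\le\mathrm{cut}(S_{j-1})$. Replacing $S_{j-1}$ by $S_{j-1}\cap S_j$ therefore preserves admissibility, and minimality forces $S_{j-1}\subseteq S_j$.

This inclusion is trivial for $j=1$ and $j=K$. So the sets are the prefixes of an ordering, and the cutwidth is at most $w$. ∎

### B.5 Proof of Corollary 3.6: Safe and unsafe graphs

Let $|V_i|\le k$, and let $\Lambda$ be the maximum load. Each subskill affects $\mathsf{Err}$ by at most its load, and the loads sum to at most $k$. By McDiarmid's inequality, for all $S$,
$$\Pr\big[|\mathsf{Err}(\zeta^S)-\mathcal E(S)|\ge x\big]\le2e^{-2x^2/(k\Lambda)}.\tag{7}$$

In case (a), (7) gives $E_1,E_2\le\tau+o(1)$. Since $\Delta\le2$, Theorem 3.5(a) gives $B=o(1)$. Apply (7) along an optimal handover.

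In case (b), use Theorem 3.5(b) with $r=1/2$. Its construction has $E_1=E_2=1/2$, and eventually $B\ge3\eta$ for some fixed $\eta>0$. Take $\tau=1/2+\eta$ and apply (7). ∎

### B.6 Proof of Proposition 3.7: Safety margin for linear jobs

Put $y=\sqrt{\mathrm{sd}_1\mathrm{sd}_2}$ and
$$H(S)=\mathcal E(S)+\frac{\omega z}2\Big(\frac{\mathrm{sd}(S)^2}y+y\Big)\ \ge\ \mathcal E(S)+\omega z\,\mathrm{sd}(S).$$
At the two endpoints, $H$ equals $E_\ell+z\,\mathrm{sd}_\ell\le\tau$. By linearity and independence, handing over a subskill changes $H$ by an amount that does not depend on $S$. Hand over first the subskills that decrease $H$, and then the others. Then $H\le\tau$ throughout.

For tightness, take equal weights and subskills of a single type, with $E_\ell+z\,\mathrm{sd}_\ell=\tau$ for both workers. When a fraction $p$ has been handed over,
$$\frac{\tau-\mathcal E(S)}{\mathrm{sd}(S)}=z\,\frac{(1-p)\,\mathrm{sd}_1+p\,\mathrm{sd}_2}{\sqrt{(1-p)\,\mathrm{sd}_1^2+p\,\mathrm{sd}_2^2}}.$$
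This equals $\omega z$ at $p=\mathrm{sd}_1/(\mathrm{sd}_1+\mathrm{sd}_2)$. Every handover comes within $1/N$ of that fraction. Letting $N\to\infty$ with $\mathrm{sd}_2/\mathrm{sd}_1$ fixed completes the proof. ∎
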